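\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\LL}{\mathbb L}
\newcommand{\MM}{\mathbb M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\title{Approximate Aggregation in Kernel-Based Heterogeneous Mean Field Games with Analytic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

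\begin{abstract}
This paper studies how many generalized moments of a heterogeneous population are needed to describe the equilibria of a nonlinear mean field game. Let $n(\eps)$ be the least number of moments such that, when two populations share them, every equilibrium of one is consistent up to $\eps$ for the other. The horizon is finite, and first moments and equilibrium mean fields range over fixed balls. We assume nondegenerate idiosyncratic noise, a Hamiltonian that is Lipschitz in the state and the aggregate shock and analytic in the adjoint variable and the mean field, and a state-Lipschitz kernel of polynomial approximate rank. No regularity of preferences in the type, smallness or monotonicity is required. We prove that $n(\eps)$ is at most polynomial in $1/\eps$, with an exponent that is logarithmic in the state dimension and independent of the type space. The same moments work for every common noise. Under Lasry--Lions monotonicity they also determine the equilibrium and the master field approximately. For time-homogeneous games with a finite-rank kernel and no common noise, $\log n(\eps)=O((\log 1/\eps)^{2/3})$, and the exponent $2/3$ is optimal. Rank-two examples with time-dependent rewards show that $\exp(\eps^{-c})$ moments can be necessary if the idiosyncratic noise is removed, if analyticity is weakened to any finite order of smoothness, or if the control is constrained.
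\end{abstract}

\section{Introduction}\label{sec1}

Mean field game (MFG) theory, initiated in \cite{HMC,LL}, describes a large population of strategic agents through the distribution of their states. This distribution is an infinite-dimensional state variable, and under common noise it evolves randomly; see \cite{CDLL,CD}. Krusell and Smith \cite{KS} observed numerically that, in a macroeconomic model of this kind, very few moments of the distribution forecast prices accurately. The phenomenon is called approximate aggregation. It has been analyzed for the neoclassical growth model in \cite{CKW}, and it underlies numerical methods that learn generalized moments \cite{HYE}.

In graphon and kernel-based models, agents also carry a type, which determines their preferences and their position in a network \cite{ACL,CH,LS}. Exact finite-dimensional reductions are available for linear-quadratic games with finite-rank graphons and common coefficients \cite{GCH}, and for deterministic games with a special algebraic structure \cite{LLS}. Low-dimensional coupling alone gives no such reduction \cite{MR}. Approximation by homogeneous groups is studied in \cite{ContHu}, under Lipschitz dependence on the heterogeneity parameter.

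The starting point of the present paper is an observation of Wang and Xia \cite{WX}. They distinguish heterogeneity of interactions from heterogeneity of preferences. In a linear-quadratic example, they show that a nonconstant risk aversion mixes the finitely many kernel modes with the remaining ones, so that the mean system need not close. They leave the error of finite-dimensional approximations open. We ask the underlying question for nonlinear games. If the kernel is simple and the preferences are arbitrarily heterogeneous, how much must be known about the population?

To make this precise, let $\mu$ be the initial joint law of type and state. The aggregation number $n(\eps)$ is the least number of linear statistics $\int\phi_j\dd\mu$ such that every equilibrium of $\mu$ remains consistent, up to $\eps$, in every population with the same statistics. The functions $\phi_j$ must be chosen before $\mu$ is known. Grouping similar agents gives a poor bound. A histogram of the state in $\R^k$ already uses about $\eps^{-k}$ cells, and covering a ball of Lipschitz reward functions takes exponentially many more.

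Our approach uses holomorphic dependence of the individual response on its environment. The closest earlier tool is a theorem of Cohen and DeVore \cite{CDV}: a bounded holomorphic map sends a compact set with Kolmogorov widths $O(n^{-s})$, $s>1$, to a set with widths $O(n^{-s'})$ for every $s'<s-1$. We adapt their localization argument in the time-homogeneous case. With a general common noise the environments need not form a compact set, and a different argument is required. We insert an artificial coupling parameter and, when it is small, expand the response in labelled trees. Tree expansions of semilinear equations are classical; see \cite{HOTTW}. Here the common noise affects only the scalar coefficients of the trees. The response is therefore small modulo a deterministic finite-dimensional space, and analytic continuation in the quotient carries this smallness to full coupling.

The results are as follows. The upper bounds are proved under Assumptions \ref{A1}--\ref{A3}, that is, for nondegenerate noise, an analytic Hamiltonian and a kernel of polynomial approximate rank. They concern equilibria in a fixed ball on a finite horizon.
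\begin{itemize}
\item We prove $n(\eps)\le\eps^{-C\log(2kD)}$, where $D$ measures the rank of the kernel and $C$ does not depend on $k$, $D$ or the type space (Theorem \ref{thm:main}). The moments do not depend on the law or the filtration of the common noise. Every population can consequently be replaced by polynomially many representative agents.
\item Under Lasry--Lions monotonicity, populations with nearby moments have nearby equilibria and value functions (Theorem \ref{thm:mono}).
\item For time-homogeneous games of finite rank without common noise, $n(\eps)\le\exp(C(\log1/\eps)^{2/3})$. A rank-two game with scalar states satisfies the matching lower bound (Theorems \ref{thm:stat} and \ref{thm:sharp}).
\item With time-dependent rewards, polynomial growth is unavoidable. Without idiosyncratic noise, or without analyticity, no polynomial bound holds in general (Theorem \ref{thm:fail}).
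\end{itemize}
We prove no new existence theorem, and the bounds apply whether or not equilibria are unique. Our class contains the finite-rank linear-quadratic model of \cite{WX} when its modes are bounded, but not every game considered there. The constant $C$ is large, so the results do not explain why a single moment suffices in particular calibrations.

Section \ref{sec2} sets up the game and solves the individual problem. Section \ref{sec3} proves the upper bounds. Section \ref{sec4} treats the linear-quadratic model and the lower bounds. Section \ref{sec5} lists some open questions.

\section{Preliminaries}\label{sec2}

\subsection{Notation and Functional Setting}

Let $\Theta$ be a Polish type space, let $S=\Theta\times\R^k$, and write $\xi=(\theta,x)\in S$. Finite-dimensional spaces carry the Euclidean or Hermitian norm. We use three complex Banach spaces:
\begin{itemize}
\item $\BB$, the bounded Borel maps $S\to\mathbb C^k$, with the supremum norm;
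\item $\MM$, the bounded Borel maps $\Theta\to\mathbb C^q$, with the supremum norm;
\item $\LL$, the scalar functions $g(\theta,x)=g_0(\theta,x)+\ell(\theta)\cdot x$ with $g_0,\ell$ bounded and Borel, with norm $\|g_0\|_\infty+\|\ell\|_\infty$. We call $\ell$ the linear part of $g$.
\end{itemize}
The bounded operators on $\LL$ are denoted by $\mathcal L(\LL)$, and $\nabla$ acts on $x$.

Fix $T,R>0$. Let $\mathcal P_R$ be the set of probability measures $\mu$ on $S$ with $\int|x|\dd\mu\le R$. The type marginal is not fixed. We write $\langle g,\mu\rangle=\int g\dd\mu$, so that $|\langle g,\mu\rangle|\le(1+R)\|g\|$. For a space $V\subset\LL$ of real functions, set
\[
|\mu-\nu|_V=\sup\{\langle g,\mu-\nu\rangle:\ g\in V,\ \|g\|\le1\}.
\]

A \emph{shock system} is a filtered probability space $(\Omega^0,(\mathcal F^0_t),\mathbb P^0)$ satisfying the usual conditions, together with a progressive process $y$ with values in $[0,1]^d$. The filtration may be larger than that of $y$. Time dependence is included by taking $t/T$ as a coordinate of $y$. For a Banach space $E$, let $L^\infty(E)$ be the space of essentially bounded $E$-valued processes that are strongly measurable for the progressive $\sigma$-field. We write $\E_t$ for conditional expectation given $\mathcal F^0_t$, and take progressive versions of processes $t\mapsto\E_tY_t$.

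\subsection{The Game and Its Aggregation Number}

A \emph{mean field} is a real process $m\in L^\infty(\MM)$ with $\|m\|\le R$. Given $m$, an agent of type $\theta$ controls
\[
\mathrm dX_t=B(\theta,X_t,y_t,m_t(\theta),\alpha_t)\dd t+\sigma(t,\theta)\dd W_t
\]
and maximizes
\[
\E\int_0^Tf(\theta,X_t,y_t,m_t(\theta),\alpha_t)\dd t.
\]
The coefficients are Borel, $\alpha$ takes values in a Polish space $U$, and $W$ is a $k$-dimensional Brownian motion. The shock system, $W$ and $(\theta,X_0)$ are independent.

We use the weak formulation, as in \cite{CL}. Under the reference measure $\mathrm dX=\sigma\dd W$. A bounded progressive drift $\beta$ is introduced by Girsanov's theorem, and the resulting expectation is written $\E^\beta$. A progressive control is admissible if its drift is bounded. The Hamiltonian is
\[
H(\xi,y,p,m)=\sup_{\alpha\in U}\{B(\xi,y,m,\alpha)\cdot p+f(\xi,y,m,\alpha)\}.
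\]

The interaction is given by a Borel kernel $K_t(\theta,\xi')\in\R^q$, through
\[
(K_t\mu)(\theta)=\int_SK_t(\theta,\xi')\,\mu(\mathrm d\xi').
\]
The first-moment interaction of \cite{WX} corresponds to $K_t(\theta,\xi')=\kappa(\theta,\theta')x'$. A \emph{row} of $K_t$ is a function $e\cdot K_t(\theta,\cdot)$, where $\theta\in\Theta$ and $e\in\R^q$ is a unit vector. The norm of a kernel is the supremum of the $\LL$-norms of its rows.

Under the assumptions below, all optimal controls against $m$ have the same drift (Proposition \ref{prop:ind}). Let $\mu_t$ be the resulting law of $(\theta,X_t)$ given the common noise, when the initial law is $\mu$. Define the consistency map by $\mathcal T_\mu(m)_t=K_t\mu_t$.

\begin{definition}\label{def:n}
A mean field $m$ is an \emph{equilibrium} for $\mu\in\mathcal P_R$ if $m=\mathcal T_\mu(m)$. We then use the right-hand side to define $m_t$ for every $t$. It is \emph{$\eps$-consistent} for $\nu\in\mathcal P_R$ if
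\[
\|\mathcal T_\nu(m)_t-m_t\|\le\eps\quad\text{a.s., for every }t\in[0,T].
\]
The \emph{aggregation number} $n(\eps)$ is the least dimension of a space $V\subset\LL$ of real functions such that, whenever $\mu,\nu\in\mathcal P_R$ and $|\mu-\nu|_V=0$, every equilibrium for $\mu$ is $\eps$-consistent for $\nu$.
\end{definition}

Thus agents who know only the moments in $V$ may adopt the equilibrium of any population with those moments as their forecast. If they respond optimally, the forecast comes true up to $\eps$.

The standing assumptions involve constants $M,M_1,D\ge1$ and $\rho>0$.

\begin{assumption}\label{A1}
For all $(t,\theta)$, $M^{-1}I\preceq\sigma\sigma^\top(t,\theta)\preceq MI$.
\end{assumption}

\begin{assumption}\label{A2}
Put $A=e^{MT}$ and $\mathcal D_0=\{(p,m)\in\R^{k+q}:|p|\le A,\ |m|\le R\}$. Let $\mathcal D$ be the open $\rho$-neighborhood of $\mathcal D_0$ in $\mathbb C^{k+q}$.
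\begin{enumerate}
\item[(a)] The supremum defining $H$ is attained at a Borel function $\hat\alpha(\xi,y,p,m)$.
\item[(b)] On $\mathcal D_0$, $|H(\theta,x,y,p,m)-H(\theta,x',y,p,m)|\le M(1+|p|)|x-x'|$.
\item[(c)] For every $y$, the map $(p,m)\mapsto H(\cdot,y,p,m)$ extends from $\mathcal D_0$ to a holomorphic map $\mathcal D\to\LL$ whose linear part does not depend on $p$. The extension is bounded by $M_1$ and is $M_1$-Lipschitz in $y$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A3}
The rows of $K_t$ are $M$-Lipschitz in the state, and $\|K_t\|\le M$. For each $l\ge0$ there are spaces of real functions $F_l\subset\MM$ and $G_l\subset\LL$, of dimension at most $D^{l+1}$, such that every $K_t$ is within $M2^{-l}$ of $F_l\otimes G_l$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} holds for $H=\frac12|p|^2+B_0\cdot p+f_0$ when $B_0$ and $f_0$ are polynomials of fixed degree in $m$, with coefficients bounded and Lipschitz in $(x,y)$ uniformly in $\theta$. Their dependence on $\theta$ need only be measurable, and no concavity in $x$ is needed. Assumption \ref{A3} holds for $\kappa(\theta,\theta')x'$ when $\kappa$ has finite rank and bounded modes. By step-function approximation, it also holds when $\kappa$ is H\"older continuous on $[0,1]^2$.
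\end{remark}

Assumptions \ref{A1}--\ref{A3} are in force until the end of Section \ref{sec3}. Except in Subsection \ref{sec:stat} and Section \ref{sec4}, the constants $C,c>0$ are \emph{structural}: they depend only on $T,R,M,M_1,\rho,d$. In particular, they do not depend on $\Theta,k,q,D$ or the shock system.

Let $\mathcal D'\subset\BB\times\MM$ be the convex set of pairs $(v,m)$ such that $(v(\theta,x),m(\theta))$ is always within $\rho/2$ of $\mathcal D_0$. For such a pair, $H(y,v,m)\in\LL$ denotes the function $\xi\mapsto H(\xi,y,v(\xi),m(\theta))$, and $\partial_pH(y,v,m)\in\BB$ is defined likewise. By Cauchy's estimates, both maps are holomorphic near $\mathcal D'$. On $\mathcal D'$, they and their first derivatives are bounded by $C$ and are $C$-Lipschitz in $y$.

\subsection{The Individual Problem and Its Holomorphic Extension}

For $t\le s$, set
\[
P_{t,s}g(\theta,x)=\E\, g\Bigl(\theta,x+\int_t^s\sigma(r,\theta)\dd W_r\Bigr).
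\]
This is a contraction on $\LL$ which preserves linear parts. Directional derivatives of order $j\le3$ of $P_{t,s}g_0$ are bounded by $C(s-t)^{-j/2}\|g_0\|_\infty$. In particular,
\begin{equation}\label{eq:grad}
\|\nabla P_{t,s}\|_{\LL\to\BB}\le C(s-t)^{-1/2}.
\end{equation}
If $[t',s']\supset[t,s]$ is longer by $h$, then $P_{t',s'}$ adds a centered Gaussian variable of second moment at most $Mkh$. Taylor's formula gives
\begin{equation}\label{eq:time}
\|P_{t',s'}-P_{t,s}\|+(s-t)^{1/2}\|\nabla P_{t',s'}-\nabla P_{t,s}\|\le C\min\Bigl(1,\frac{kh}{s-t}\Bigr).
\end{equation}

For $b\in L^\infty(\BB)$, define pathwise
\begin{equation}\label{eq:dyson}
Q^b_{t,s}=P_{t,s}+\sum_{j\ge1}\int_{t<r_1<\dots<r_j<s}P_{t,r_1}(b_{r_1}\cdot\nabla P_{r_1,r_2})\cdots(b_{r_j}\cdot\nabla P_{r_j,s})\dd r.
\end{equation}
By \eqref{eq:grad}, the $j$-th term has norm at most $(C\|b\|)^j/\Gamma(1+j/2)$. Hence $b\mapsto Q^b_{t,s}\in L^\infty(\Omega^0;\mathcal L(\LL))$ is entire and bounded on bounded sets.

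\begin{lemma}\label{lem:rep}
Let the agent start from $\xi$ at time $t$.
\begin{enumerate}
\item[(a)] Let $h\in L^\infty(\LL)$ be real, $u_r=\E_r\int_r^TP_{r,s}h_s\dd s$ and $v_r=\E_r\int_r^T\nabla P_{r,s}h_s\dd s$. Then $v=\nabla u$ and, for every bounded progressive drift $\beta$,
\begin{equation}\label{eq:ver}
u_t(\xi)=\E^\beta\Bigl[\int_t^T\bigl(h_s(\theta,X_s)-\beta_s\cdot v_s(\theta,X_s)\bigr)\dd s\Bigm|\mathcal F^0_t\Bigr].
\end{equation}
\item[(b)] If $b$ is real and $g\in\LL$, then $Q^b_{t,s}g(\xi)$ is the expectation of $g(\theta,X_s)$ under the feedback drift $b$, given the common noise.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula on $[t,s)$ and martingale convergence give
\begin{equation}\label{eq:ito}
g(\theta,X_s)=P_{t,s}g(\xi)+\int_t^s\nabla P_{r,s}g(\theta,X_r)\cdot\mathrm dX_r.
\end{equation}
Fix $\omega^0\in\Omega^0$, take $g=h_s$ and integrate in $s$. With $\bar v_r=\int_r^T\nabla P_{r,s}h_s\dd s$, the stochastic Fubini theorem yields
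\[
\int_t^Th_s(\theta,X_s)\dd s=\int_t^TP_{t,s}h_s(\xi)\dd s+\int_t^T\bar v_r(\theta,X_r)\cdot\mathrm dX_r.
\]
Under the drift $\beta$, the last integral has the same expectation as $\int_t^T\beta_r\cdot\bar v_r(\theta,X_r)\dd r$. Now average over $\omega^0$ given $\mathcal F_t^0$. The Girsanov density at time $r$, $\beta_r$ and $X_r$ depend only on $\mathcal F^0_r$ and $W$. By independence, $\bar v_r$ may therefore be replaced by $\E_r\bar v_r=v_r$. This proves \eqref{eq:ver}. The identity $v=\nabla u$ holds because $\nabla$ is a closed operator.

For (b), let $\widehat Q$ be the transition operator under $b$. Taking expectations in \eqref{eq:ito} gives $\widehat Q_{t,s}g=P_{t,s}g+\int_t^s\widehat Q_{t,r}(b_r\cdot\nabla P_{r,s}g)\dd r$. Iteration produces \eqref{eq:dyson}. The remainder tends to zero since $\widehat Q$ is a contraction on bounded functions.
\end{proof}

We now insert a coupling parameter $\lambda$ and consider
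\begin{equation}\label{eq:v}
v_t=\lambda\,\E_t\int_t^T\nabla P_{t,s}H(y_s,v_s,\lambda m_s)\dd s.
\end{equation}
To a solution we associate
\begin{equation}\label{eq:ubQ}
u_t=\lambda\,\E_t\int_t^TP_{t,s}H(y_s,v_s,\lambda m_s)\dd s,\qquad b_t=\lambda\,\partial_pH(y_t,v_t,\lambda m_t),\qquad Q=Q^b.
\end{equation}
Dependence on $\lambda$ is shown by a superscript when needed. The actual game corresponds to $\lambda=1$.

\begin{proposition}\label{prop:ind}
Let $m$ be a mean field.
\begin{enumerate}
\item[(a)] For $\lambda\in[0,1]$, equation \eqref{eq:v} has a real solution with $\|v\|\le A-1$.
\item[(b)] For $\lambda=1$, $u$ is the value function, the feedback $\hat\alpha(\xi,y_t,v_t(\xi),m_t(\theta))$ is optimal, and every optimal control has drift $b$.
\item[(c)] There is a structural $\delta>0$ such that $v,b,u_t,Q_{t,s}$ extend holomorphically, with essential supremum norms at most $C$, to the $\delta$-neighborhood of $[0,1]\times\{\text{mean fields}\}$ in $\mathbb C\times L^\infty(\MM)$. There, $v$ is the only solution of \eqref{eq:v} with $(v_t,\lambda m_t)\in\mathcal D'$ a.e.
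\end{enumerate}
\end{proposition}

\begin{proof}
(a) Replace $p$ in $H$ by its projection onto the real ball of radius $A$. The Hamiltonian becomes globally Lipschitz in $p$. By \eqref{eq:grad}, the right-hand side of \eqref{eq:v} is then a $\frac12$-contraction for the norm
\[
\|v\|_L=\operatorname*{ess\,sup}_{t,\omega^0}e^{-L(T-t)}\|v_t\|,
\]
with a large structural $L$. Let $v$ be the fixed point, and put $a(t)=\operatorname*{ess\,sup}_{\omega^0}\|v_t\|$.

For $z\in\R^k$, the difference $w_t=u_t(\theta,x+z)-u_t(\theta,x)$ has the form in Lemma \ref{lem:rep}(a). Its source is $\beta_s\cdot\nabla w_s+c_s$, where $\beta$ is a bounded difference quotient of the Hamiltonian in $p$, and $|c_s|\le M(1+a(s))|z|$ by Assumption \ref{A2}(b). Using this $\beta$ as a feedback in \eqref{eq:ver} gives
\[
|w_t(\xi)|\le M|z|\int_t^T(1+a(s))\dd s\quad\text{a.s.}
\]
Since $w_t$ is essentially separably valued, countably many points $\xi$ determine its norm. Taking rational $z$, we obtain $a(t)\le M\int_t^T(1+a(s))\dd s$. Hence $a\le A-1$, and the projection is inactive.

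(b) A control with drift $\beta$ has running reward at most $H(y,v,m)-\beta\cdot v$, with equality exactly when it maximizes the Hamiltonian. By \eqref{eq:ver}, $u$ is the value function and optimal controls are maximizers a.e. The drift of a maximizer is a subgradient of $H$ in $p$, so it equals $\partial_pH$.

(c) Enlarging $L$, the right-hand side of \eqref{eq:v} is a $\frac12$-contraction for $|\lambda|\le2$ on the set where $(v,\lambda m)$ takes values in $\mathcal D'$. This gives uniqueness. Let $v^0$ be the solution at a real point $(\lambda^0,m^0)$. If $(\lambda,m)$ is within $\delta$ of this point, the map moves $v^0$ by at most $C\delta$. For small $\delta$ it therefore preserves the ball $\|v-v^0\|_L\le e^{-LT}\rho/4$. The Picard iterates are holomorphic in $(\lambda,m)$ and converge uniformly. These local extensions agree by uniqueness. The assertions for $b,u,Q$ follow from \eqref{eq:ubQ} and \eqref{eq:dyson}.
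\end{proof}

\section{Approximate Aggregation of Mean Field Nash Equilibria}\label{sec3}

By Lemma \ref{lem:rep}(b), if $\psi=e\cdot K_t(\theta,\cdot)$ is a row of the kernel, then
\begin{equation}\label{eq:dual}
e\cdot\mathcal T_\nu(m)_t(\theta)=\langle Q_{0,t}\psi,\nu\rangle.
\end{equation}
Our task is therefore to place all the random functions $Q_{0,t}\psi$ near one deterministic space of small dimension. We do this first for small $\lambda$, and then continue to $\lambda=1$. Monotonicity enters only afterwards, to compare exact equilibria. The last subsection uses analyticity in time to improve the bound for time-homogeneous games.

\subsection{A Tree Expansion at Weak Coupling}

In the next lemma, $m$ is an equilibrium of the actual game. It is held fixed while $\lambda$ varies.

\begin{lemma}\label{lem:tree}
There is a structural $\lambda_0\in(0,\delta)$ with the following property. For every $N\ge1$ there are spaces $\mathcal V_N\subset\LL$ and $\mathcal W_N\subset\mathcal L(\LL)$, each spanned by at most $(2kD)^{CN}$ real elements, such that
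\[
\dist(u^\lambda_t,\mathcal V_N)+\dist(Q^\lambda_{t,s}-P_{t,s},\mathcal W_N)\le C(2/3)^N\quad\text{a.s.}
\]
for every shock system, every equilibrium $m$, all $t\le s$ and all complex $|\lambda|\le\lambda_0$.
\end{lemma}

\begin{proof}
Replacing $D$ by $2D$, we may assume that the spaces $F_l$ increase with $l$.

\emph{Step 1: approximation at level $l$.} Consider the time grid of mesh $T16^{-l}/k$ and the grid of mesh $2^{-l}$ in $[0,1]^d$. Both families of grids are nested. Define $P^l_{t,s}$ by rounding $t$ down and $s$ up. By \eqref{eq:time},
\begin{equation}\label{eq:level}
\|P^l_{t,s}-P_{t,s}\|\le C2^{-l}(s-t)^{-1/4},\qquad\|\nabla P^l_{t,s}-\nabla P_{t,s}\|\le C2^{-l}(s-t)^{-3/4}.
\end{equation}
Let $H^l_s=H(y^l_s,\cdot)$, where $y^l_s$ is $y_s$ rounded down. On $\mathcal D'$, the maps $H^l_s$, $\partial_pH^l_s$ and their first derivatives are within $C2^{-l}$ of their limits.

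Replacing $K_s$ in \eqref{eq:dual} by its approximation in $F_l\otimes G_l$ shows that $\dist(m_s,F_l)\le C2^{-l}$. Let $m^l_s$ be the first element of a fixed dense sequence in $F_l$ that lies within $2C2^{-l}$ of $m_s$. This process is progressive.

\emph{Step 2: a generating parameter.} For each of these sequences $Z^l\to Z$, put
\[
Z[\zeta]=\sum_{l\ge0}\zeta^l\Delta^lZ,\qquad\Delta^0Z=Z^0,\quad\Delta^lZ=Z^l-Z^{l-1}.
\]
The series converge for $|\zeta|\le3/2$, and $Z[1]=Z$. Consider
\begin{equation}\label{eq:zeta}
v_t(\zeta)=\zeta\lambda\,\E_t\int_t^T\nabla P_{t,s}[\zeta]\,H_s[\zeta]\bigl(z_s(\zeta)\bigr)\dd s,\qquad z_s(\zeta)=\bigl(v_s(\zeta),\zeta\lambda m_s[\zeta]\bigr).
\end{equation}
We have $\|\nabla P_{t,s}[\zeta]\|\le C(s-t)^{-3/4}$. For $|\lambda|\le\lambda_0$ with $\lambda_0$ small, \eqref{eq:zeta} is therefore a contraction on the ball $\|v\|\le\rho/4$. Its solution is holomorphic in $|\zeta|<3/2$, and $v(1)=v^\lambda$ by Proposition \ref{prop:ind}(c).

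Define $u_t(\zeta)$ by omitting $\nabla$ in \eqref{eq:zeta}, and put $b_s(\zeta)=\zeta\lambda\,\partial_pH_s[\zeta](z_s(\zeta))$. Define $Y_{t,s}(\zeta)$ as the sum over $j\ge1$ in \eqref{eq:dyson}, formed with $P[\zeta]$ and $b(\zeta)$. By \eqref{eq:level} and the Dirichlet integral, its $j$-th term is bounded by
\[
C^j\,\frac{\Gamma(3/4)\Gamma(1/4)^j}{\Gamma((j+3)/4)}\,(s-t)^{(j-1)/4}.
\]
Thus $u_t(\zeta)$ and $Y_{t,s}(\zeta)$ are holomorphic and bounded by $C$ for $|\zeta|<3/2$. At $\zeta=1$ they equal $u_t^\lambda$ and $Q^\lambda_{t,s}-P_{t,s}$. By Cauchy's estimates, their Taylor polynomials of degree $N$ approximate these values within $C(2/3)^N$. It remains to locate the Taylor coefficients.

\emph{Step 3: the coefficients.} Define deterministic elements of $\BB\times\MM$, called terms, and their weights by two rules.
\begin{enumerate}
\item[(i)] If $g$ belongs to a fixed basis of $F_l$, then $(0,g)$ is a term of weight $1+l$.
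\item[(ii)] Let $\tau_1,\dots,\tau_j$ be terms, $j\ge0$. Let $t'<s'$ be grid times of level $l$ and $y'$ a grid point of level $l'$. Then
\[
\bigl(\nabla P_{t',s'}\,\mathrm D^jH(y',0)[\tau_1,\dots,\tau_j],\ 0\bigr)
\]
is a term, where $\mathrm D$ is the derivative on $\BB\times\MM$. Its weight is $1+l+l'$ plus the weights of $\tau_1,\dots,\tau_j$.
\end{enumerate}
We claim that the coefficient $z^{(i)}_s$ of $\zeta^i$ in $z_s(\zeta)$ lies in the span of the terms of weight at most $i$. We have $z^{(0)}=0$, and the second component is covered by (i). The first component of $z^{(i)}_t$ is a finite sum of expressions
\[
\frac{\lambda}{j!}\,\E_t\int_t^T(\Delta^l\nabla P_{t,s})\,\mathrm D^j(\Delta^{l'}H_s)(0)\bigl[z_s^{(i_1)},\dots,z_s^{(i_j)}\bigr]\dd s,
\]
with $i_1,\dots,i_j\ge1$ and $1+l+l'+i_1+\dots+i_j=i$. By induction, the integrand lies in the required span. Integration and conditional expectation preserve a deterministic finite-dimensional space, which proves the claim.

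In the same way, the $i$-th coefficient of $u_t(\zeta)$ is spanned by the first components in (ii) of weight at most $i$, with $\nabla$ omitted. The $i$-th coefficient of $Y_{t,s}(\zeta)$ is spanned by products of one operator $P_{t',s'}$, of some level $l_0$, and factors
\[
\mathrm D^j\partial_pH(y',0)[\tau_1,\dots,\tau_j]\cdot\nabla P_{t'',s''}.
\]
Give the first operator weight $1+l_0$, and weight each factor as in (ii). The total weight is then at most $i+1$. Let $\mathcal V_N$ and $\mathcal W_N$ be the spans of these two families up to weight $N+1$. They depend only on $\sigma$, $H$ and the spaces $F_l$.

\emph{Step 4: counting.} Each spanning element is encoded by an ordered rooted tree whose vertices have weights $w\ge1$ with sum at most $N+1$. A vertex of weight $w$ carries one of at most $(CkD)^{2w}$ labels, namely a basis vector or a choice of levels and grid points. There are at most $4^j$ ordered rooted trees with $j$ vertices, and $\binom{N+1}{j}$ ways to assign the weights. The number of elements is therefore at most
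\[
\sum_j4^j\binom{N+1}{j}(CkD)^{2(N+1)}\le(2kD)^{C'N}.\qedhere
\]
\end{proof}

\subsection{Polynomial Aggregation at Full Coupling}

We use the two-constants theorem \cite{Ran} in the following form. Suppose that a planar domain $\mathcal O$ contains a closed disc and the point $1$. Then there is $\vartheta>0$ such that every holomorphic $\Phi$ with $|\Phi|\le1$ on $\mathcal O$ and $|\Phi|\le\eta\le1$ on the disc satisfies $|\Phi(1)|\le\eta^\vartheta$. By the Hahn--Banach theorem, the same $\vartheta$ works for maps into any Banach space.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and let $0<\eps\le1/2$. There is a space $V\subset\LL$ of real functions with
\[
\dim V\le\eps^{-C\log(2kD)}
\]
such that the following hold for every shock system, every $\mu\in\mathcal P_R$ and every equilibrium $m$ for $\mu$.
\begin{enumerate}
\item[(a)] For all $t\le s$, almost surely, $\dist(u_t,V)\le\eps$ and $\dist(Q_{t,s}\psi,V)\le\eps$ for all rows $\psi$ of $K_s$.
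\item[(b)] For every $\nu\in\mathcal P_R$ and every $t$,
\[
\|\mathcal T_\nu(m)_t-m_t\|\le C\bigl(\eps+|\mu-\nu|_V\bigr)\quad\text{a.s.}
\]
\end{enumerate}
In particular, $n(\eps)\le\eps^{-C\log(2kD)}$, where $C$ depends only on $T,R,M,M_1,\rho,d$.
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the $\delta$-neighborhood of $[0,1]$ in $\mathbb C$. By Proposition \ref{prop:ind}(c), the maps
\[
\lambda\mapsto u_t^\lambda\in L^\infty(\Omega^0;\LL/\mathcal V_N),\qquad\lambda\mapsto Q^\lambda_{t,s}-P_{t,s}\in L^\infty(\Omega^0;\mathcal L(\LL)/\mathcal W_N)
\]
are holomorphic and bounded by $C$ on $\mathcal O$. By Lemma \ref{lem:tree}, they are bounded by $C(2/3)^N$ on $|\lambda|\le\lambda_0$. At $\lambda=1$, the two-constants theorem gives
\[
\dist(u_t,\mathcal V_N)+\dist(Q_{t,s}-P_{t,s},\mathcal W_N)\le Ce^{-cN}\quad\text{a.s.}
\]

Fix an outcome for which this holds, and choose $Y\in\mathcal W_N$ within $Ce^{-cN}$ of $Q_{t,s}-P_{t,s}$. Then $\|Y\|\le C$. A row $\psi$ is within $M2^{-N}$ of some $\psi^N\in G_N$. Since $\psi$ is Lipschitz, $\|P_{t,s}\psi-P^N_{t,s}\psi\|\le C4^{-N}$. Consequently,
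\[
\|Q_{t,s}\psi-(P^N_{t,s}+Y)\psi^N\|\le Ce^{-cN}.
\]
Let $V$ consist of the real functions in the span of $\mathcal V_N$, $\mathcal W_NG_N$ and all the spaces $P^N_{t,s}G_N$. Its dimension is at most $(2kD)^{CN}$. Taking real parts and choosing $N=\lceil C\log(1/\eps)\rceil$ proves (a).

For (b), write $Q_{0,t}\psi=g+g'$ with $g\in V$, $\|g\|\le C$ and $\|g'\|\le\eps$, and apply \eqref{eq:dual} to $\mu$ and $\nu$. The last assertion follows on replacing $\eps$ by $\eps/C$.
\end{proof}

Part (a) shows that the same moments serve at every intermediate date. It also allows the population to be compressed.

\begin{corollary}\label{cor:rep}
Under Assumptions \ref{A1}--\ref{A3}, for every $\mu\in\mathcal P_R$ and $0<\eps\le1/2$ there is $\nu\in\mathcal P_R$ with at most $\eps^{-C\log(2kD)}$ atoms such that, for every shock system, each equilibrium for either law is $\eps$-consistent for the other.
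\end{corollary}

\begin{proof}
By the Richter--Tchakaloff theorem \cite{BT}, the integrals of $j$ integrable functions under a probability measure are matched by a probability measure with at most $j+1$ atoms. Apply this to $|x|$ and to a basis of the space in Theorem \ref{thm:main} for accuracy $\eps/C$.
\end{proof}

\subsection{Comparison of Exact Equilibria under Monotonicity}

The next assumption is used only in this subsection. It is the Lasry--Lions condition, written for rewards.

\begin{assumption}\label{A4}
The Hamiltonian has the form $H=H^{\mathrm c}(\xi,y,p)+H^{\mathrm i}(\xi,y,m)$, and
\[
\bigl\langle H^{\mathrm i}(y,K_t\mu)-H^{\mathrm i}(y,K_t\nu),\mu-\nu\bigr\rangle\le0
\]
for all $t,y$ and all laws $\mu,\nu$ with finite first moments and $\|K_t\mu\|,\|K_t\nu\|\le R$.
\end{assumption}

\begin{theorem}\label{thm:mono}
Suppose that Assumptions \ref{A1}--\ref{A3} and \ref{A4} hold, and let $V$ be the space in Theorem \ref{thm:main}. Let $m$ and $\tilde m$ be equilibria for $\mu,\nu\in\mathcal P_R$ on the same shock system, with value functions $u$ and $\tilde u$. Then
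\[
\sup_{t\in[0,T]}\E\bigl[\|m_t-\tilde m_t\|+\|u_t-\tilde u_t\|\bigr]\le C\bigl(\eps+|\mu-\nu|_V\bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
We combine Theorem \ref{thm:main} with the duality argument of \cite{LL}. Put $\eta=\eps+|\mu-\nu|_V$, and let $\mu_t,\nu_t$ be the two equilibrium flows.

For fixed $(\xi,y)$, set $\mathcal B(p,p')=H^{\mathrm c}(p)-H^{\mathrm c}(p')-\partial_pH^{\mathrm c}(p')\cdot(p-p')$. This function is nonnegative, and its first two derivatives in $p$ are bounded for $|p|\le A$. Taking a short gradient step in $p$ gives
\[
\mathcal B(p,p')\ge c\,|\partial_pH^{\mathrm c}(p)-\partial_pH^{\mathrm c}(p')|^2,\qquad|p|,|p'|\le A-1.
\]
Apply \eqref{eq:ver} to both $u$ and $\tilde u$ with the drift $\tilde b$, subtract, and integrate against $\nu$:
\[
\E\langle u_0-\tilde u_0,\nu\rangle=\E\int_0^T\bigl\langle\mathcal B(v_t,\tilde v_t)+H^{\mathrm i}(y_t,m_t)-H^{\mathrm i}(y_t,\tilde m_t),\nu_t\bigr\rangle\dd t.
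\]
Add the identity obtained by exchanging the equilibria. Assumption \ref{A4} and Theorem \ref{thm:main}(a) give
\begin{equation}\label{eq:energy}
c\,\E\int_0^T\langle|b_t-\tilde b_t|^2,\nu_t\rangle\dd t\le\E\langle u_0-\tilde u_0,\nu-\mu\rangle\le C\eta.
\end{equation}

Telescoping the terms of \eqref{eq:dyson} yields
\[
Q^{\tilde b}_{0,t}\psi-Q^b_{0,t}\psi=\int_0^tQ^{\tilde b}_{0,r}\bigl((\tilde b_r-b_r)\cdot\nabla Q^b_{r,t}\psi\bigr)\dd r.
\]
The same series gives $\|\nabla Q^b_{r,t}\psi\|\le C$ for every row $\psi$, because rows are Lipschitz. Hence
\[
\|\tilde m_t-\mathcal T_\nu(m)_t\|\le C\int_0^T\langle|b_r-\tilde b_r|,\nu_r\rangle\dd r.
\]
Together with \eqref{eq:energy}, Theorem \ref{thm:main}(b) and $\eta\le C$, this proves $\E\|m_t-\tilde m_t\|\le C\sqrt\eta$. Finally, \eqref{eq:v} gives
\[
\E\|v_t-\tilde v_t\|\le C\int_t^T(s-t)^{-1/2}\bigl(\E\|v_s-\tilde v_s\|+\sqrt\eta\bigr)\dd s.
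\]
The singular Gronwall lemma and \eqref{eq:ubQ} complete the proof.
\end{proof}

\begin{remark}
Taking $\nu=\mu$ and $\eps\to0$ recovers uniqueness. If $\mathcal F^0_0$ is trivial, the master field $\mathcal U(\cdot,\mu)=u_0$ is thus well defined on the set of laws admitting an equilibrium. Let $\phi_1,\dots,\phi_n$ be a basis of $V$, and select one such law for each attained moment vector. Theorems \ref{thm:main}(a) and \ref{thm:mono} give functions $c_j$ such that, on this set,
\[
\Bigl\|\mathcal U(\cdot,\mu)-\sum_{j=1}^nc_j\bigl(\langle\phi_1,\mu\rangle,\dots,\langle\phi_n,\mu\rangle\bigr)\phi_j\Bigr\|\le C\sqrt\eps.
\]
\end{remark}

\subsection{Time-Homogeneous Games of Finite Rank}\label{sec:stat}

Call a game \emph{autonomous} if $\Omega^0$ is a single point, $H$ does not depend on $y$, and $\sigma,K$ do not depend on $t$. In this subsection the game is autonomous and $K$ has finite rank. We fix a minimal representation $K=\sum_{j=1}^re_j\otimes\psi_j$, with $e_j\in\MM$ and $\psi_j\in\LL$. The $\psi_j$ are linear combinations of rows, so they are Lipschitz in $x$. Constants may now depend on the game, but not on the populations or the equilibrium.

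\begin{lemma}\label{lem:analytic}
Let $m$ be an equilibrium for some $\mu\in\mathcal P_R$, and let $\nu\in\mathcal P_R$. The path $z=\mathcal T_\nu(m)$ satisfies $\|z_t-z_s\|\le C|t-s|^{1/2}$. For every $t_0\in(0,T)$ it extends holomorphically, with bound $C$, to the disc $|t-t_0|<c\min(t_0,T-t_0)$.
\end{lemma}

\begin{proof}
The H\"older bound holds because the drift is bounded and the $\psi_j$ are Lipschitz.

Write $P_{s-t}=P_{t,s}$. The explicit Gaussian kernel extends $P_\tau$ holomorphically to $\operatorname{Re}\tau>0$, on both $\LL$ and $\BB$. For $|\arg\tau|\le\pi/4$,
\[
\|P_\tau\|\le C,\qquad\|\nabla P_\tau\|\le C(1+|\tau|^{-1/2}),\qquad\|P_\tau-P_{\operatorname{Re}\tau}\|\le C|\arg\tau|.
\]
Fix $[a,a']\subset[0,T]$ of length at most $\tau_0$. Regard $\mu_t$ as an element of the dual space $\LL^*$. On $[a,a']$ the equilibrium satisfies
\begin{equation}\label{eq:local}
\begin{aligned}
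v_t&=P_{a'-t}v_{a'}+\int_t^{a'}\nabla P_{s-t}H(v_s,K\mu_s)\dd s,\\
\langle g,\mu_t\rangle&=\langle P_{t-a}g,\mu_a\rangle+\int_a^t\bigl\langle\partial_pH(v_s,K\mu_s)\cdot\nabla P_{t-s}g,\mu_s\bigr\rangle\dd s,\qquad g\in\LL.
\end{aligned}
\end{equation}
Let $\Delta\subset\mathbb C$ be the open rhombus with diagonal $[a,a']$ whose sides make a small angle $\varphi$ with it. Keep $v_{a'}$ and $\mu_a$ fixed, and read \eqref{eq:local} as an equation for bounded holomorphic maps $(v,\mu):\Delta\to\BB\times\LL^*$, with integration along segments. All the semigroup times then have argument at most $\varphi$ in absolute value.

The free term $P_{a'-t}v_{a'}$ is within $C\varphi$ of a real function of norm at most $A-1$. The image under $K$ of the second free term is within $C(\varphi+\sqrt{\tau_0})$ of $m_a$. For small $\varphi$ and $\tau_0$, every pair in a fixed small ball around the free terms therefore has $(v_t,K\mu_t)\in\mathcal D'$. On this ball, the integral terms have size and Lipschitz constant $O(\sqrt{\tau_0})$. After decreasing $\tau_0$, the contraction principle gives a holomorphic solution. The same estimates on the real segment show that it extends the equilibrium.

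Thus $b_s=\partial_pH(v_s,K\mu_s)$ is bounded and holomorphic on $\Delta$. Solving the second equation of \eqref{eq:local} with this fixed drift and with initial value $\nu_a$ extends $z$ to $\Delta$ in the same way. Finally, take $[a,a']$ centered at $t_0$, with half-length $\min(t_0,T-t_0,\tau_0/2)$.
\end{proof}

\begin{theorem}\label{thm:stat}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, the game is autonomous, and $K$ has finite rank. Then
\[
n(\eps)\le\exp\bigl(C(\log1/\eps)^{2/3}\bigr),\qquad0<\eps\le1/2.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates for the paths.} Let $z$ be as in Lemma \ref{lem:analytic}. On each interval $(2^{-i-1}T,2^{-i}T]$, $i\ge1$, expand the $r$ coordinates of $z-z_0$ in Chebyshev polynomials. Do the same for $z-z_T$ on the reflected intervals. By the H\"older bound, the coefficients on the $i$-th interval are at most $C2^{-i/2}$. The path is also bounded on a Bernstein ellipse of that interval with a fixed parameter $\varrho>1$. The coefficient of degree $l$ is therefore at most $C\varrho^{-l}$ \cite[Theorem 8.1]{Tre}. We take the geometric mean of these two bounds.

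Give this coefficient the weight $i+l$, and give the coordinates of $z_0,z_T$ the weight $1$. We obtain a constant $\varkappa\in(0,1)$ and a uniformly convergent expansion
\begin{equation}\label{eq:cheb}
z=\sum_\iota z_\iota E_\iota,\qquad|z_\iota|\le C\varkappa^{w(\iota)},\qquad\#\{\iota:w(\iota)=w\}\le Cw.
\end{equation}
Here $w(\iota)\ge1$, and the $E_\iota$ are fixed real paths bounded by $C$. Each $z_\iota$ is the integral of one coordinate $j(\iota)$ of $z$ against a signed measure $\varpi_\iota$ on $[0,T]$ of total variation at most $4$. Therefore
\[
\mathcal T_\nu(m)_\iota=\langle\mathcal R_\iota(m),\nu\rangle,\qquad\mathcal R_\iota(m):=\int Q_{0,t}\psi_{j(\iota)}\,\varpi_\iota(\mathrm dt)\in\LL.
\]
By Proposition \ref{prop:ind}(c), the maps $\mathcal R_\iota$ are holomorphic and uniformly bounded on the $\delta$-ball around any mean field.

\emph{Step 2: localization.} Taking $\nu=\mu$ shows that every equilibrium satisfies \eqref{eq:cheb}. The set of all equilibria is therefore totally bounded for the norm $\sum_\iota\varkappa^{-w(\iota)/2}|m_\iota|\,\|E_\iota\|$. As in \cite{CDV}, cover it by finitely many balls of radius $\delta/2$, centered at equilibria. If $m$ lies in the ball centered at $\bar m$, then
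\[
\zeta\longmapsto\mathcal R_\iota\Bigl(\bar m+\sum_{\iota'}\zeta^{w(\iota')}(m_{\iota'}-\bar m_{\iota'})E_{\iota'}\Bigr)
\]
is holomorphic and bounded by $C$ on $|\zeta|<\varkappa^{-1/2}$. Its Taylor polynomial of degree $N$, evaluated at $1$, is within $C\varkappa^{N/2}$ of $\mathcal R_\iota(m)$. It lies in the span of the real functions
\begin{equation}\label{eq:derivs}
\mathrm D^j\mathcal R_\iota(\bar m)[E_{\iota_1},\dots,E_{\iota_j}],\qquad j\ge0,\quad w(\iota_1)+\dots+w(\iota_j)\le N.
\end{equation}
Let $V$ be the span of \eqref{eq:derivs} over all centers $\bar m$ and all $\iota$ with $w(\iota)\le N$.

Suppose that $m$ is an equilibrium for $\mu$ and $|\mu-\nu|_V=0$. The coordinates of $\mathcal T_\nu(m)-m$ of weight at most $N$ are then $O(\varkappa^{N/2})$, and the others obey \eqref{eq:cheb}. Hence
\[
\sup_t\|\mathcal T_\nu(m)_t-m_t\|\le CN^2\varkappa^{N/2},
\]
which is at most $\eps$ for $N=\lceil C\log(1/\eps)\rceil$.

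\emph{Step 3: counting.} The derivatives in \eqref{eq:derivs} are symmetric, so only the multiset $\{\iota_1,\dots,\iota_j\}$ matters. For every $s>0$, the number of multisets of weight at most $N$ is bounded by
\[
e^{sN}\prod_\iota\bigl(1-e^{-sw(\iota)}\bigr)^{-1}\le\exp\Bigl(sN+C\sum_{i\ge1}\frac1i\sum_{w\ge1}we^{-siw}\Bigr)\le\exp(sN+Cs^{-2}).
\]
Here we used $\sum_wwe^{-aw}\le a^{-2}$. Taking $s=N^{-1/3}$ gives $\dim V\le CN^2\exp(CN^{2/3})$.
\end{proof}

\section{Explicit Kernel-Based Games and Lower Bounds}\label{sec4}

We first place the linear-quadratic model of \cite{WX} in the present framework. We then construct rank-two games showing that the growth rates in Section \ref{sec3} are of the correct type, and that the noise and analyticity assumptions cannot be dropped.

\subsection{The Linear-Quadratic Model}

Consider the dynamics $\mathrm dX=(\mathsf AX+\mathsf D\alpha+\mathsf Cm)\dd t+\Sigma\dd W$, the running reward $-\frac12X^\top\mathsf QX-\frac12\alpha^\top\mathsf R\alpha+X^\top\mathsf Sm$ and the terminal reward $-\frac12X_T^\top\mathsf GX_T$. All matrices may be bounded Borel functions of $\theta$, with $\mathsf Q,\mathsf G\succeq0$ and with $\mathsf R,\Sigma\Sigma^\top$ uniformly positive definite. The kernel is $\kappa(\theta,\theta')x'$, where $\kappa$ has finite rank and bounded modes. In \cite{WX}, $\mathsf Q$ and $\mathsf G$ are multiples of a scalar risk aversion and the other matrices are constant.

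Put $\mathsf M=\mathsf D\mathsf R^{-1}\mathsf D^\top$, and solve
\[
\dot\Pi+\mathsf A^\top\Pi+\Pi\mathsf A-\Pi\mathsf M\Pi+\mathsf Q=0,\quad\Pi_T=\mathsf G,\qquad\dot\Psi=(\mathsf A-\mathsf M\Pi)\Psi,\quad\Psi_0=I.
\]
Write $\alpha=-\mathsf R^{-1}\mathsf D^\top\Pi X+\alpha'$. Up to a term independent of the control, completing the square turns the reward into
\[
\E\int_0^T\bigl(-\tfrac12\alpha'^\top\mathsf R\alpha'+X^\top(\mathsf S-\Pi\mathsf C)m\bigr)\dd t.
\]
For the state $\Psi_t^{-1}X_t$, the volatility is $\Psi^{-1}\Sigma$, the kernel is $\kappa(\theta,\theta')\Psi_t(\theta')x'$, and
\[
H=\tfrac12p^\top\Psi^{-1}\mathsf M\Psi^{-\top}p+p^\top\Psi^{-1}\mathsf Cm+x^\top\Psi^\top(\mathsf S-\Pi\mathsf C)m.
\]
These coefficients are Lipschitz in time, uniformly in $\theta$. Assumptions \ref{A1}--\ref{A3} hold with $y_t=t/T$, the spaces $G_l$ being obtained by freezing $\Psi$ on dyadic time grids. Theorem \ref{thm:main} therefore applies, with no restriction on the size of $\kappa$.

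\subsection{Two-Group Games and a Rank Obstruction}

In the remaining examples $k=1$, $q=2$, $T=R=2$, and $\Theta$ is countable. Each type is a \emph{leader} or a \emph{follower} and has an output function $\psi(\theta,x)$. The kernel $K(\theta,\xi')$ equals $(\psi(\xi'),0)$ if $\theta'$ is a leader and $(0,\psi(\xi'))$ if $\theta'$ is a follower. It has rank two. Leaders ignore $m=(m^1,m^2)$, and followers react only to $m^1$, so the equilibrium is computed by solving the two groups in turn.

We specify each type by a Hamiltonian $h(p)+f_0(t,x,m^1)$ with $h$ convex and $C^1$. It arises from the drift $h'(\alpha)$ and the reward $h(\alpha)-\alpha h'(\alpha)+f_0$, with $\alpha\in\R$. For each large $N$ we construct finitely many types, and $\Theta$ is the union over $N$. Each example is thus a single game.

All agents start at $x=0$. Suppose that leader laws $\pi_a$, when given mass $\frac12$, generate paths $m^1=z_a$. For finitely many followers $c$ and a date $t_*$, let $\Lambda_{ac}$ be the expected output at $t_*$ of follower $c$ facing $z_a$. In all our constructions, $|z_a|$ and the followers' expected outputs are at most $1$ at all times, so the equilibria have norm at most $R$. Write $\rk_\eps\Lambda$ for the least rank of a matrix within $\eps$ of $\Lambda$ entrywise.

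\begin{lemma}\label{lem:rank}
We have $n(\eps)\ge\rk_\eps\Lambda-1$. Moreover, a $J\times J$ matrix whose singular values are at least $s$ has $\rk_\eps\ge J/2$ whenever $\eps\le s/\sqrt{2J}$.
\end{lemma}

\begin{proof}
Let $V$ be as in Definition \ref{def:n}. Let $V'$ be spanned by the constant vector and the vectors $(\phi(c,0))_c$, $\phi\in V$. If $\mathbf x\perp V'$ and $\|\mathbf x\|_1=2$, the probability measures
\[
\tfrac12\pi_a+\tfrac12\sum_c\mathbf x_c^+\delta_{(c,0)},\qquad\tfrac12\pi_a+\tfrac12\sum_c\mathbf x_c^-\delta_{(c,0)}
\]
agree on $V$. Consistency at $t_*$ gives $|(\Lambda\mathbf x)_a|\le2\eps=\eps\|\mathbf x\|_1$. By duality, each row of $\Lambda$ is within $\eps$ of $V'$ in the supremum norm. This proves the first assertion.

If a matrix of rank $j$ is entrywise within $\eps$ of the given $J\times J$ matrix, the Eckart--Young theorem gives $(J-j)s^2\le J^2\eps^2$. This proves the second.
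\end{proof}

\subsection{Optimality of the Exponent Two Thirds}

\begin{theorem}\label{thm:sharp}
There is an autonomous game with $k=1$ and a rank-two kernel, satisfying Assumptions \ref{A1}--\ref{A3}, such that for some $c_0>0$ and all small $\eps$,
\[
n(\eps)\ge\exp\bigl(c_0(\log1/\eps)^{2/3}\bigr).
\]
\end{theorem}

\begin{proof}
Take $\sigma=\sqrt2$, so that $P_t\cos(\omega x)=e^{-\omega^2t}\cos(\omega x)$. Constants below do not depend on $N$.

\emph{Step 1: exponentials.} With a spacing borrowed from Newman \cite{New}, set
\[
r_j=Ne^{j/\sqrt N},\qquad\omega_j=\sqrt{r_j},\qquad g_j(t)=e^{-r_jt},\qquad1\le j\le N.
\]
The Gram matrix of the $g_j$ in $L^2(0,\infty)$ is the Cauchy matrix $(1/(r_i+r_j))$. By Cauchy's determinant formula, the $j$-th diagonal entry of its inverse is
\[
2r_j\prod_{i\ne j}\coth^2\frac{|i-j|}{2\sqrt N}\le2r_j\exp\Bigl(4\sqrt N\int_0^\infty\log\coth(s/2)\dd s\Bigr)\le e^{C\sqrt N}.
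\]
Bounding the inverse by its trace, the least eigenvalue of this matrix is at least $e^{-C\sqrt N}$. The Gram matrix $\mathbf G$ in $L^2(0,2)$ differs from it by at most $Ne^{-4N}$ in norm. Hence $\|\mathbf G^{-1}\|\le e^{C\sqrt N}$ for large $N$.

\emph{Step 2: leaders.} Let $\gamma=e^{-C_1\sqrt N}$. For $a\in\{0,1\}^N$, let $\pi_a$ be uniform on $N$ leaders with $H=p^2/2$ and outputs
\[
2N^2\gamma\,(\mathbf G^{-1}a)_i\cos(\omega_ix),\qquad1\le i\le N.
\]
For large $C_1$ these functions are bounded by $1$ and are $1$-Lipschitz. The leaders use zero drift, so
\[
z_a=N\gamma\sum_i(\mathbf G^{-1}a)_i\,g_i,\qquad\int_0^2z_ag_j\dd t=N\gamma a_j.
\]

\emph{Step 3: followers.} Let $\tau>0$ be small. For $c\in\{0,1\}^N$, follower $c$ has output $x$ and Hamiltonian
\[
H=\tau e^p+\frac{m^1}N\sum_jc_j\frac{\sin(\omega_jx)}{\omega_j}.
\]
Assumptions \ref{A1}--\ref{A3} hold uniformly over all these types. Put $Y_j(t)=\int_t^2z_a(s)g_j(s-t)\dd s$, so that $|Y_j|\le1/r_j$ and $|Y_j'|\le2$. Since $v$ is bounded, \eqref{eq:v} gives
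\[
v_t(x)=\frac1N\sum_jc_jY_j(t)\cos(\omega_jx)+O(\tau)=\gamma\,a\cdot c+O(\tau+t+|x|).
\]
The optimal drift is $\tau e^{v_t(X_t)}$, and $\E|X_t|\le C\sqrt t$. At the date $t_*=\tau$ we obtain
\[
\Lambda_{ac}=\E X_\tau=\tau^2\bigl(e^{\gamma\,a\cdot c}+O(\sqrt\tau)\bigr).
\]

\emph{Step 4: rank.} The matrix $(e^{\gamma\,a\cdot c})$ is the $N$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&e^\gamma\end{smallmatrix}\right)$. The least eigenvalue of this factor is at least its determinant divided by its trace, hence at least $\gamma/4$. The singular values of $\Lambda$ are therefore at least
\[
\tau^2\bigl((\gamma/4)^N-C2^N\sqrt\tau\bigr).
\]
With $\tau=e^{-C_2N^{3/2}}$ and $C_2$ large, this is at least $e^{-C_3N^{3/2}}$. Lemma \ref{lem:rank} gives $n(\eps)\ge2^{N-1}-1$ for $\eps\le e^{-C_4N^{3/2}}$. Take the largest such $N$.
\end{proof}

\subsection{Time Dependence, Noise and Constraints}

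\begin{theorem}\label{thm:fail}
Let $j\ge1$ be an integer. In each case below there is a game with $k=1$, a rank-two kernel and the deterministic shock $y_t=t/2$ for which the stated bound holds, for some $c_0>0$ and all small $\eps$.
\begin{enumerate}
\item[(a)] Assumptions \ref{A1}--\ref{A3} hold, and $n(\eps)\ge c_0\eps^{-1/6}$.
\item[(b)] Assumptions \ref{A2} and \ref{A3} hold, the state derivatives of the kernel of orders $1$ to $j$ are bounded, $\sigma=0$, and $n(\eps)\ge\exp(c_0\eps^{-1/(5j)})$.
\item[(c)] Assumptions \ref{A1}--\ref{A3} hold except for the uniform holomorphic extension in $p$. The Hamiltonian is uniformly convex in $p$, its $p$-derivatives of orders $2$ to $j+1$ are bounded, and $n(\eps)\ge\exp(c_0\eps^{-1/(5j)})$.
\item[(d)] Assumptions \ref{A1}--\ref{A3} hold with the same exception. Agents choose their drift at quadratic cost, some of them under the constraint $\alpha\ge0$, and $n(\eps)\ge\exp(c_0\eps^{-1/6})$.
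\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma=1$, except in (b). Against a given mean field, every Hamiltonian below has the form $h(p)+\ell_tx$. By Fubini's theorem the control problem reduces to a pointwise maximization, and the optimal drift is $h'(\int_t^2\ell_s\dd s)$. Definition \ref{def:n} and Lemma \ref{lem:rank} therefore apply in all four cases.

Fix a nonzero smooth $\chi$ supported in $(0,1)$, with derivatives of orders $0$ to $3$ bounded by $1$. The functions $\chi_i(t)=\chi(N(t-1)-i+1)$, $1\le i\le N$, have disjoint supports in $(1,2)$. For $a,c\in\{0,1\}^N$, put
\[
z_a=N^{-3}\sum_ia_i\chi_i,\qquad w_c=N^{-1}\sum_ic_i\chi_i,\qquad\gamma=N^{-5}\int\chi^2.
\]
Then $z_a''$ and $w_c$ are bounded and Lipschitz uniformly in $N$, and $\int z_aw_c=\gamma\,a\cdot c$.

Leader $a$ has Hamiltonian $p^2/2-2z_a''(t)x$ and output $x$. Its drift is $2z_a'$, so with mass $\frac12$ it generates $z_a$. Follower $c$ has Hamiltonian $h(p)+m^1w_c(t)x$. At $t_*=1$ its state is
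\[
X_1=h'(\gamma\,a\cdot c)+\sigma W_1.
\]
Let $\mathbf H=((-1)^{a\cdot c})$ be the Hadamard matrix. Its singular values all equal $2^{N/2}$, so $\rk_{1/2}\mathbf H\ge2^{N-1}$ by Lemma \ref{lem:rank}.

(a) Take $h=p^2/2$ and output $x$. Restricting $a,c$ to unit vectors gives $\Lambda=\gamma I_N$. Hence $n(\eps)\ge N/2-1$ for $\eps\le\gamma/\sqrt{2N}$.

(b) Take $h=p^2/2$ and output $(\gamma/\pi)^j\cos(\pi x/\gamma)$. Then $\Lambda=(\gamma/\pi)^j\mathbf H$, and $n(\eps)\ge2^{N-1}-1$ for $\eps\le\frac12(\gamma/\pi)^j$.

(c) Take output $x$ and $h'(p)=2p+(\gamma/\pi)^j\cos(\pi p/\gamma)$, with $h(0)=0$. Then $1\le h''\le3$, and $\Lambda$ differs from $(\gamma/\pi)^j\mathbf H$ by the matrix $(2\gamma\,a\cdot c)$ of rank $N$. Hence $n(\eps)\ge2^{N-1}-N-1$ for $\eps\le\frac12(\gamma/\pi)^j$.

(d) The constraint gives $h(p)=\frac12(p^+)^2$. Take output $x$, and fix a smooth $\bar\chi$ supported in $(1,2)$ with integral $1$. Index the followers by $(c,i)$, $-1\le i\le N-1$, and add the reward $-i\gamma\bar\chi(t)x$. Then $\Lambda_{a,(c,i)}=\gamma(a\cdot c-i)^+$. Taking second differences gives coefficients $|\beta_i|\le4$ such that
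\[
(-1)^s=\sum_{i=-1}^{N-1}\beta_i(s-i)^+,\qquad s=0,\dots,N.
\]
Combining columns with these coefficients shows that $\rk_\eps\Lambda\ge\rk_{4(N+1)\eps}(\gamma\mathbf H)$. Hence $n(\eps)\ge2^{N-1}-1$ for $\eps\le\gamma/(8(N+1))$.

In each case, take the largest $N$ allowed by $\eps$.
\end{proof}

\section{Conclusion}\label{sec5}

Heterogeneous preferences can prevent a finite-rank game from closing exactly. Under nondegenerate idiosyncratic noise and an analytic Hamiltonian, we have shown that polynomially many moments nevertheless suffice to any given accuracy, whatever the type space and the common noise. For autonomous games of finite rank, the worst-case order of $\log n(\eps)$ is exactly $(\log1/\eps)^{2/3}$. The examples show that a simple kernel is not enough by itself: with rank two and time-dependent rewards, a sign constraint on the control can make the number of moments exponential in a power of $1/\eps$.

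Several questions remain open. The exponent in Theorem \ref{thm:main} comes from analytic continuation and deteriorates quickly with the horizon. It would be useful to know its optimal size, and whether discounting gives a bound uniform in $T$. Our polynomial lower bound uses rewards that are only Lipschitz in time, uniformly over types. We do not know the true growth rate for time-homogeneous coefficients driven by a finite-state Markov shock. Finally, the moments constructed here approximately determine forecasts, but we have not shown that they obey an approximately closed evolution equation of their own.

\end{document}
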